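# Angular Resolution of Multi-Tissue Diffusion MRI Decomposition with Continuous Response Function Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Response function groups let every fiber direction in diffusion MRI (DMRI) select its own diffusivities from prescribed ranges. In this paper, we determine what this freedom costs. We consider noise-free, linearly encoded signals known at all diffusion weightings and gradient directions. White matter is an arbitrary nonnegative mixture of tensors with axial diffusivity in $[x_0,x_1]$ and radial diffusivity in $[y_0,y_1]$, where $y_1<x_0$. The two isotropic tissues have disjoint compact diffusivity ranges that avoid $[x_0,x_1]$. The three volume fractions are then determined exactly. The fiber orientation distribution function (FODF) is determined only up to an angle of order $\theta_*$, where

$$\sin^2\theta_*=\frac{(x_1-x_0)(y_1-y_0)}{(x_0-y_0)(x_1-y_1)}.$$

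The supremum of the $\infty$-Wasserstein distance between FODFs with identical signals lies between $\theta_*$ and $2\theta_*$. In particular, all FODFs are identifiable if and only if one of the two white matter ranges is a single point. For a single fiber the limit is exact: a suitable one can be imitated by a bundle filling a cone of half-angle $\theta_*/2$, and none can be imitated by a wider bundle. The proofs rest on a wave equation that the signal satisfies as a function of the tensor.

**Index Terms:** Diffusion MRI; fiber orientation distribution function (FODF); response function group; identifiability; wave equation

## I. Introduction

Tractography depends on the fiber orientation distribution function (FODF), which is commonly estimated by deconvolving the diffusion MRI (DMRI) signal with a fiber response function (RF) [1]. Multi-tissue deconvolution adds RFs for gray matter (GM) and cerebrospinal fluid (CSF) to the one for white matter (WM) [2]. In both methods the RFs are fixed, and a wrong choice can create false peaks [3].

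Yap, Zhang, and Shen [4] replace each RF by a response function group (RFG). Every direction carries tensors with a range of diffusivities, and an $\ell_0$ sparse-group penalty selects among them. They liken the method to blind deconvolution and advise choosing ranges wide enough to contain the true diffusivities. Their model lets both the axial and the radial diffusivity vary, although their experiments fix the axial one.

This raises a question. *As the ranges are widened, how much of the decomposition is still decided by the data, and how much is left to the penalty?* We answer it for continuous ranges and complete, noise-free data, so the ambiguity we find cannot be removed by acquiring more shells or directions.

## II. Related Works

Mixtures of diffusion tensors were studied as a general signal model by Jian et al. [5]. It is well known that linear encoding does not determine such a mixture. Dispersed anisotropic tensors can imitate a spread of isotropic ones, and this motivates richer encodings [6]–[8]. Cottaar et al. [9] use such encodings to address the degeneracy between dispersion and microscopic anisotropy. Novikov et al. [10] analyze the degeneracies of a parametric RF that is shared by all directions.

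To our knowledge, earlier work neither bounds the orientation error when each direction has its own distribution of RFs, nor identifies the diffusivity ranges for which that error vanishes.

Several of our tools are classical. John [11] characterized line integrals by a differential equation, and Proposition 1 below is an analogue for tensor mixtures. Theorem 2 is modeled on Ásgeirsson's mean value theorem [12]. We also use Riemann's method for hyperbolic equations [13]. Our wave equation lives on a product of two surfaces of constant curvature, and its Riemann function displays Huygens' principle. Non-self-adjoint Huygens equations on such products were found by Czapor and McLenaghan [14], and we claim no novelty for that property.

## III. Contributions

Under the assumptions of Section IV-A, we (i) characterize all signed WM mixtures that produce no signal, for ranges of positive length; (ii) show that the tissue volume fractions are determined; (iii) find the exact worst-case angular ambiguity of a single fiber; and (iv) find the worst-case ambiguity of arbitrary FODFs within a factor of two. None of these results assumes sparsity or smoothness.

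## IV. Proposed Approach

### A. Continuous Response Function Groups

Write $x=\lambda_\parallel$, $y=\lambda_\perp$, and $\delta=x-y$. The WM diffusivities range over

$$\Lambda=[x_0,x_1]\times[y_0,y_1],\qquad 0\le y_0\le y_1<x_0\le x_1 .$$

Directions belong to $\mathbb P=S^2/\pm$, with distance $d(v,v')=\arccos|v\cdot v'|$. The point $(x,y,v)$ represents the tensor $D=yI+\delta vv^{\mathrm T}$.

A *voxel* consists of finite nonnegative measures $\mu$ on $\Lambda\times\mathbb P$, $\nu_{\rm GM}$ on $I_{\rm GM}$, and $\nu_{\rm CSF}$ on $I_{\rm CSF}$. Here $I_{\rm GM}$ and $I_{\rm CSF}$ are disjoint compact subsets of $[0,\infty)$. The signal of the voxel is

$$S(b,g)=\int e^{-b[y+\delta(g\cdot v)^2]}\,d\mu+\int e^{-b\lambda}\,d(\nu_{\rm GM}+\nu_{\rm CSF}).\tag{1}$$

This is the model of [4] with sums replaced by integrals and the known baseline signals absorbed into the measures. The three total masses are the volume fractions. The FODF $f_\mu$ is the marginal of $\mu$ on $\mathbb P$.

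Two voxels are *equivalent* if their signals agree for all $b\ge0$ and $g\in S^2$. Unless stated otherwise, we assume

$$(I_{\rm GM}\cup I_{\rm CSF})\cap[x_0,x_1]=\emptyset .\tag{H}$$

### B. Measuring the Ambiguity

For nonzero measures of equal mass on $\mathbb P$, the distance $W_\infty$ is the least angle $\theta$ such that one can be transported to the other without moving any mass farther than $\theta$. Put

$$\Omega=\sup W_\infty(f_\mu,f_{\mu'}),$$

where the supremum is over equivalent voxels that contain WM. Theorem 1 shows that their WM masses agree.

Define $\theta_*\in[0,\pi/2)$ and $r\geq1$ by

$$\sin^2\theta_*=\frac{(x_1-x_0)(y_1-y_0)}{\delta_0\delta_1},\qquad r=\frac{x_1-y_0}{x_0-y_1},\tag{2}$$

where $\delta_0=x_0-y_0$ and $\delta_1=x_1-y_1$. The angle is well defined by identity (5) below.

### C. A Wave Equation for the Signal

Let $\Delta$ be the spherical Laplacian in $v$, and let

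$$N=4\delta\,\partial_y\left(\delta\partial_x+\tfrac12\right)=4\delta^2\partial_x\partial_y-4\delta\partial_x+2\delta\partial_y .$$

Fix $g$ and a smooth function $F$, and put $t=g\cdot v$. Then $u=F(y+\delta t^2)$ satisfies

$$Nu=\Delta u,\tag{3}$$

since both sides equal $4\delta^2t^2(1-t^2)F''+2\delta(1-3t^2)F'$. Thus every measurement, viewed as a function of the tensor, solves a wave equation. The converse holds in the following sense.

**Proposition 1.** *Let $\Lambda$ have positive area. A finite signed measure on $\Lambda\times\mathbb P$ has zero signal if and only if it annihilates every smooth solution of (3) on $\Lambda\times\mathbb P$.*

In (3), increasing both diffusivities plays the role of advancing time. The angle $\theta_*$ is the distance that a wave can travel on $\mathbb P$ between the corners $(x_0,y_0)$ and $(x_1,y_1)$.

Our upper bound comes from nonnegative solutions that spread no farther than $\theta_*$. Our lower bound comes from an explicit subsolution of the adjoint equation. All proofs are in the appendix.

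## V. Results

### A. Volume Fractions

**Theorem 1.** *Under (H), equivalent voxels have the same $\nu_{\rm GM}$, the same $\nu_{\rm CSF}$, and the same WM signal. Their three volume fractions therefore agree. If instead $I_{\rm GM}$ or $I_{\rm CSF}$ shares an interval of positive length with $[x_0,x_1]$, there are equivalent voxels with different WM fractions.*

Overlap of the isotropic ranges with the *radial* range is thus harmless for identifiability.

### B. A Single Fiber

Let $\alpha_e$ be the uniform probability measure on $\Lambda\times\{e\}$. It describes a perfectly straight fiber that uses all members of its RFG equally.

**Theorem 2.** *Let $\Lambda$ have positive area, and let $e\in\mathbb P$.*

1. *There is a probability measure $\eta_e$ on $\Lambda\times\mathbb P$ with the same signal as $\alpha_e$, whose FODF has a density that is positive for $0<d(v,e)<\theta_*/2$.*
2. *Under (H), if all WM in a voxel points along $e$, then every equivalent voxel has its FODF supported in $d(v,e)\le\theta_*/2$.*
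3. *The measure in part 1 satisfies $\int\sin^2d(v,e)\,d\eta_e\ge c(r)\sin^2\theta_*$, where $c(r)>0$ depends only on $r$.*

The imitation has no atom at $e$. By part 3, its mean square spread is of order $\theta_*^2$ when $r$ is bounded.

The construction commutes with rotations, so it can be integrated over $e$. Hence *every* FODF, when given the uniform response, has exactly the signal of a voxel whose FODF is a blurred copy of it. The blurring kernel is fixed and has radius $\theta_*/2$.

### C. Arbitrary FODFs

**Theorem 3.** *Under (H),*

$$\theta_*\le\Omega\le2\theta_* .$$

*Moreover, for every voxel containing WM, the signal determines a measure $\tilde f_\mu$ with $W_\infty(f_\mu,\tilde f_\mu)\le\theta_*$. In particular, the signal determines the FODF of every voxel if and only if $x_0=x_1$ or $y_0=y_1$.*

The best worst-case error of any reconstruction rule therefore lies between $\theta_*/2$ and $\theta_*$.

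### D. Examples

The table evaluates (2), with diffusivities in units of $10^{-3}\ \mathrm{mm^2/s}$. Every row satisfies (H) for the ranges $I_{\rm GM}=[0,0.8]$ and $I_{\rm CSF}=[1.3,1.5]$ used in [4].

| Axial range | Radial range | $\theta_*$ | Single-fiber limit $\theta_*/2$ |
|---|---|---|---|
| $\{1.0\}$, as in [4] | $[0.2,0.3]$ | $0^\circ$ | $0^\circ$ |
| $[0.9,1.1]$ | $[0.2,0.3]$ | $10.9^\circ$ | $5.4^\circ$ |
| $[0.9,1.2]$ | $[0.1,0.5]$ | $27.6^\circ$ | $13.8^\circ$ |

The experimental ranges of [4] are identifiable without any penalty. Allowing the axial diffusivity to vary by ten percent in either direction already destroys this property.

## VI. Discussion

The results clarify the role of the group penalty. The following elementary fact is included only for interpretation.

**Proposition 2.** *Under (H), two equivalent voxels whose FODFs both have finite support are equal.*

When the true voxel has finitely many directions, minimizing the number of active groups among exact fits therefore recovers it. The same rule reports the dispersed bundle $\eta_e$ as one straight fiber, with zero residual. In that case the sharpness of the estimate comes entirely from the penalty.

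With a fixed finite dictionary, the ambiguity appears as poor conditioning. Round $\alpha_e$ and $\eta_e$ to increasingly fine grids. Their signals approach each other uniformly on bounded ranges of $b$, while their FODFs converge to different limits.

We have not determined the ratio $\Omega/\theta_*$ within $[1,2]$. Our uniqueness statements use complete data and give no bound on noise amplification. The ambiguity also relies on the freedom, central to [4], of varying the RF with direction. Models with a shared RF, and acquisitions with other encodings, require separate analysis.

## VII. Conclusion

For complete, noise-free, linearly encoded data and continuous RFGs satisfying (H), the tissue fractions are determined exactly. Letting one WM diffusivity vary causes no ambiguity in the FODF. Letting both vary causes an angular ambiguity of order $\theta_*$. For narrow ranges, this is approximately the geometric mean of the two widths divided by $\lambda_\parallel-\lambda_\perp$.

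## Appendix

We first prove Proposition 1 and Theorem 1. Two lemmas then prepare the proofs of Theorems 2 and 3. Throughout, $P_l$ is the Legendre polynomial of even degree $l$, and $dv$ is area measure.

### Proof of Proposition 1

One implication follows from (3) with $F(s)=e^{-bs}$.

For the other, let $\mu$ have zero signal. By uniqueness of the Laplace transform, its image under $(x,y,v)\mapsto y+\delta(g\cdot v)^2$ vanishes for every $g$. For a bounded Borel function $F$, define

$$T_lF(x,y)=\int_0^1F(y+\delta t^2)P_l(t)\,dt=\int_y^xF(s)\,k(s;x,y)\,ds,$$

where

$$k(s;x,y)=\frac{P_l\big(\sqrt{(s-y)/\delta}\big)}{2\sqrt{\delta(s-y)}}.$$

Integrate $F(y+\delta(g\cdot v)^2)$ against a spherical harmonic $Y(g)$ of degree $l$. The Funk–Hecke formula gives

$$\int T_lF(x,y)\,Y(v)\,d\mu=0 .$$

Together with (3), it also shows that for smooth $F$ the function $w=T_lF$ solves

$$Nw=-l(l+1)w.\tag{4}$$

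A smooth solution of (3) has a uniformly convergent harmonic expansion whose coefficients solve (4). It therefore suffices to write every smooth solution $w$ of (4) on $\Lambda$ as $T_lF$.

*Step 1: the side $x=x_0$.* Choose $y_2\in(y_1,x_0)$. Extend $w(x_0,\cdot)$ to a smooth function $\bar w$ on $[y_0,y_2]$ that vanishes near $y_2$. We solve

$$\int_y^{y_2}F_1(s)\,k(s;x_0,y)\,ds=\bar w(y).$$

Since $l$ is even, the kernel equals $k_1(s,y)(s-y)^{-1/2}$ with $k_1$ smooth. Since $P_l(0)\ne0$, we have $k_1(y,y)\ne0$.

Apply the injective Abel operator $\varphi\mapsto\int_a^{y_2}(y-a)^{-1/2}\varphi(y)\,dy$. The result is a Volterra equation of the first kind with smooth kernel

$$\int_0^1k_1\big(s,a+\tau(s-a)\big)\frac{d\tau}{\sqrt{\tau(1-\tau)}},$$

which equals $\pi k_1(a,a)\neq0$ at $s=a$. Its right side is smooth and vanishes near $y_2$.

Differentiation in $a$ gives a Volterra equation of the second kind. Its solution $F_1$ is smooth and vanishes near $y_2$. Extend $F_1$ by zero beyond $y_2$. Then $w_1=w-T_lF_1$ is a smooth solution of (4) that vanishes on $x=x_0$.

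*Step 2: the side $y=y_0$.* We solve

$$\int_{x_0}^xF_2(s)\,k(s;x,y_0)\,ds=w_1(x,y_0).$$

The kernel is smooth and equals $1/(2(x-y_0))$ at $s=x$. The right side vanishes at $x_0$. Differentiation again produces a smooth solution $F_2$ on $[x_0,x_1]$, which we extend by zero.

The function $T_lF_2$ is smooth on $\Lambda$ and vanishes on $x=x_0$. It solves (4), because approximating $F_2$ in $L^1$ by smooth functions supported in $[x_0,x_1]$ exhibits it as a uniform limit of solutions.

Now $w-T_l(F_1+F_2)$ solves (4) and vanishes on both sides. We use uniqueness for the Goursat problem [13]: a smooth solution of $w_{xy}=aw_x+bw_y+cw$ on a rectangle, with smooth coefficients, is zero if it vanishes on two adjacent sides. Hence $w=T_l(F_1+F_2)$. ∎

### Proof of Theorem 1

Let $\mu$ and $\nu$ be the differences of the WM measures and of the total isotropic measures. Average (1) over $g$ and invert the Laplace transform. This gives $\nu+q(s)\,ds=0$, where

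$$q(s)=\int\frac{\mathbf 1_{\{y<s<x\}}}{2\sqrt{\delta(s-y)}}\,d\mu .$$

Let $\xi$ be the $y$-marginal of $\mu/(2\sqrt\delta)$. For almost every $s<x_0$,

$$q(s)=\int_{y<s}(s-y)^{-1/2}\,d\xi(y).$$

By (H) and compactness, some interval $(x_0-\varepsilon,x_0)\subset(y_1,x_0)$ misses both isotropic ranges. The function $\int(s-y)^{-1/2}d\xi(y)$ vanishes on this interval. It is analytic for $s>y_1$, so it vanishes for all such $s$.

Its expansion at infinity shows that all moments of $\xi$ vanish. Thus $\xi=0$, and $q=0$ almost everywhere outside $[x_0,x_1]$. By (H), $\nu$ is carried by the complement of that interval, so $\nu=0$. Disjointness of $I_{\rm GM}$ and $I_{\rm CSF}$ gives the first assertion.

For the second, take a smooth nonzero $\varphi\ge0$ supported inside the shared interval. Let $\mu$ be uniform in $v$, carried by $y=y_0$, with signed density in $x$ equal to

$$-2\sqrt{x-y_0}\,\frac{d}{dx}\Big(\sqrt{x-y_0}\,\varphi(x)\Big).$$

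Its signal is independent of $g$, and $q=\varphi$. Hence its positive part is equivalent to its negative part together with the isotropic measure $\varphi(s)\,ds$. The two WM masses differ by $\int\varphi>0$. ∎

### Two lemmas

For $(x,y),(x',y')\in\Lambda$, put $\delta'=x'-y'$ and

$$\sigma=\frac{(x-x')(y-y')}{\delta\delta'},\qquad\text{so that}\qquad 1-\sigma=\frac{(x-y')(x'-y)}{\delta\delta'}>0.\tag{5}$$

Differentiation in the unprimed variables gives

$$\delta\sigma_x=\frac{(y-y')(x'-y)}{\delta\delta'},\qquad \delta\sigma_y=\frac{(x-x')(x-y')}{\delta\delta'},\tag{6}$$

$$\delta^2\sigma_x\sigma_y=\sigma(1-\sigma),\qquad \delta^2\sigma_{xy}=1-2\sigma.\tag{7}$$

When the two points are ordered coordinatewise, write $\sigma=\sin^2\rho$ with $\rho\in[0,\pi/2)$. By (6) and symmetry, $\rho$ does not decrease when the upper point moves up or the lower point moves down. Hence $\rho\le\theta_*$.

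We write $\sigma_-,\rho_-$ when $(x',y')=(x_0,y_0)$, and $\sigma_+,\rho_+$ when $(x',y')=(x_1,y_1)$.

**Lemma 1.** *If $\Lambda$ has positive area, then $\rho_-+\rho_+\le\theta_*$ on $\Lambda$. At some interior point $(x_*,y_*)$, both angles equal $\theta_*/2$.*

*Proof.* Put

$$U=(x_1-x)(y-y_0),\quad V=\delta(x_1-y_0),\quad U'=(x-x_0)(y_1-y),\quad V'=\delta(x_0-y_1).$$

Then $U+V=(x-y_0)(x_1-y)$ and $U'+V'=(x_0-y)(x-y_1)$. By (5) and the Cauchy–Schwarz inequality,

$$\delta\sqrt{\delta_0\delta_1}\cos(\rho_-+\rho_+)=\sqrt{(U+V)(U'+V')}-\sqrt{UU'}\ \ge\ \sqrt{VV'}=\delta\sqrt{\delta_0\delta_1}\cos\theta_* .$$

Equality holds when $UV'=U'V$. After division by $\delta$, this equation is linear in $y$ and defines a continuous curve in $\Lambda$ from $(x_0,y_0)$ to $(x_1,y_1)$. Along the curve, $\rho_-$ passes from $0$ to $\theta_*$, so it takes the value $\theta_*/2$. That point is interior, because $\sigma_-\sigma_+=0$ on $\partial\Lambda$. ∎

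**Lemma 2.** *Let $\Pi_l$ be the polynomial defined by $\Pi_l(\sin^2\rho)=P_l(\cos\rho)$, and put*

$$R_l(x,y;x',y')=\frac{\Pi_l(\sigma)}{\sqrt{\delta(x'-y)}}.$$

*Then $R_l$ solves (4) in $(x,y)$. Moreover, $R_l=1/\delta$ when $x=x'$, and $(\delta\partial_x+\frac12)R_l=0$ when $y=y'$.*

*Proof.* We have $(\delta\partial_x+\frac12)R_0=0$, so

$$\left(\delta\partial_x+\tfrac12\right)R_l=R_0\,\delta\sigma_x\,\Pi_l'(\sigma).$$

By (6), this vanishes at $y=y'$. Next,

$$\partial_y\log(\delta R_0)=\frac{x-x'}{2\delta(x'-y)},$$

and multiplying this by $4\delta^2\sigma_x$ gives $2\sigma$. Using (7), we obtain

$$NR_l=R_0\big[4\sigma(1-\sigma)\Pi_l''+(4-6\sigma)\Pi_l'\big].$$

The bracket equals $-l(l+1)\Pi_l$ by Legendre's equation. Finally, $\sigma=0$ at $x=x'$, and $\Pi_l(0)=1$. ∎

### Proof of Theorem 2

Write $\theta=d(v,e)$, $z=\sin^2\theta$, and $\kappa=\sin^2\theta_*$. Put

$$A=\sigma_--z,\qquad B=\sigma_+-z,\qquad \mathcal D_e=\{A>0,\ B>0\}\subset\Lambda\times\mathbb P .$$

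By Lemma 1, the projection of $\mathcal D_e$ to $\mathbb P$ is exactly the cap $\theta<\theta_*/2$.

**Part 1.** Let $p=\lceil8r^2\rceil$. Away from $z=0$, define on $\mathcal D_e$

$$\omega=\frac{AB}{\kappa z},\qquad \psi=\Phi(\omega),\qquad \Phi(\omega)=\int_0^\omega\Big(\frac{\tau}{1+\tau}\Big)^p\frac{d\tau}{\tau}.$$

Set $\psi=0$ outside $\mathcal D_e$. Since $p\ge3$, the function $\psi$ is $C^2$ for $z>0$. On each region $\theta\ge\varepsilon$, its support stays away from $\partial\Lambda$ and from $\theta=\pi/2$.

With respect to $dx\,dy\,dv$, the formal adjoint of $\Delta-N$ is $M+2$, where

$$M=\Delta-4\delta^2\partial_x\partial_y+4\delta\partial_x-6\delta\partial_y .$$

*Step 1: the function $m=(M+2)\psi$ is positive on $\mathcal D_e\cap\{z>0\}$.* Let

$$Q(f,h)=\nabla_vf\cdot\nabla_vh-2\delta^2(f_xh_y+f_yh_x).$$

The chain rule reads $MG(f)=G''(f)Q(f,f)+G'(f)Mf$. We have

$$Q(z,z)=4z(1-z),\qquad \Delta z=4-6z,\qquad \Delta\log z=-2 .$$

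From (7),

$$Q(A,A)=-4A(1-\sigma_--z),\qquad Q(A,z)=-4z(1-z),$$

and similarly for $B$. By (6), $\sigma_-$ is nondecreasing and $\sigma_+$ is nonincreasing in each variable. Hence $Q(A,B)\ge0$.

Put $\chi=\log\omega$ and $E=1/A+1/B$. Expanding gives

$$Q(\chi,\chi)=4E+\frac4z+4+\frac{2Q(A,B)}{AB}.$$

Since $A,B\le\kappa$, we have $1/z=\kappa\omega/(AB)\ge\omega E/2$. Therefore

$$Q(\chi,\chi)\ge2(1+\omega)E.\tag{8}$$

Using (7) again,

$$M\log A=\frac{-4+2z+4\sigma_-+4\delta(\sigma_-)_x-6\delta(\sigma_-)_y}{A},$$

and the same formula holds for $B$ with $\sigma_+$. Each quantity in (6) has absolute value at most $r^2$. Since also $-M\log z=2$, it follows that

$$M\chi\ge-14r^2E.\tag{9}$$

Now write $\psi=G(\chi)$. Then $G'=(\omega/(1+\omega))^p$ and $G''=pG'/(1+\omega)$. By (8) and (9),

$$M\psi\ge(2p-14r^2)\,G'E>0 .$$

Thus $m>0$ on $\mathcal D_e\cap\{z>0\}$, and $m=0$ outside $\mathcal D_e$.

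*Step 2: the source on the fiber.* Let $u$ be smooth on $\Lambda\times\mathbb P$. Green's formula on $\theta>\varepsilon$, with azimuth $\phi$, gives

$$\int_{\theta>\varepsilon}\big[um-\psi(\Delta-N)u\big]=\int_\Lambda\int_0^{2\pi}(\psi u_\theta-u\psi_\theta)\big|_{\theta=\varepsilon}\sin\varepsilon\;d\phi\,dx\,dy .$$

We have $\psi\le\Phi(\kappa/z)=O(1+|\log z|)$. Hence $\psi$ is integrable, and the term containing $\psi u_\theta$ tends to zero.

For the other term, on $\mathcal D_e$,

$$-\psi_\theta\sin\theta=2\cos\theta\;G'\Big(1+\frac zA+\frac zB\Big).$$

This lies between $0$ and $6$, because $G'\le\min(1,\omega)$ and $\omega z/A=B/\kappa\le1$, and likewise $\omega z/B\le1$. At each interior point of $\Lambda$, it tends to $2$ as $\theta\to0$. By dominated convergence, the right side of Green's formula tends to $4\pi\int_\Lambda u(x,y,e)\,dx\,dy$.

Taking $u=1$ and using $m\ge0$ shows that $m$ is integrable, with integral $4\pi|\Lambda|$. Define

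$$d\eta_e=\frac{m\,dx\,dy\,dv}{4\pi|\Lambda|}.$$

For every smooth $u$, we obtain

$$\int u\,d\eta_e-\int u\,d\alpha_e=\frac1{4\pi|\Lambda|}\int\psi\,(\Delta-N)u .\tag{10}$$

By (3), the two signals agree. Step 1 and the description of the projection of $\mathcal D_e$ give the assertion about the density.

**Part 2.** By Theorem 1, the two WM signals agree. For each $g$, the distributions of $g^{\mathrm T}Dg$ in the two voxels therefore agree.

Let $D_-$ and $D_+$ be the tensors $(x_0,y_0,e)$ and $(x_1,y_1,e)$. In the voxel whose WM points along $e$, the values $g^{\mathrm T}Dg$ lie between $g^{\mathrm T}D_-g$ and $g^{\mathrm T}D_+g$. Hence every tensor $D$ in the support of the other voxel satisfies $D_-\preceq D\preceq D_+$.

On a plane containing $e$ and $v$, the determinants of $D-D_-$ and $D_+-D$ are $\delta\delta_0A$ and $\delta\delta_1B$. Both must be nonnegative. By Lemma 1,

$$\theta\le\min(\rho_-,\rho_+)\le\theta_*/2 .$$

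**Part 3.** Take $u=z$ in (10). On $\mathcal D_e$ we have $z<1/2$, so $(\Delta-N)z=4-6z\ge1$.

Put $\zeta=\kappa/(18r)$. On the product of the middle thirds of the two ranges, $\sigma_\pm\ge2\zeta$. If also $z<\zeta$, then $A,B\ge\zeta$ and $\omega\ge1/(18r)$. The cap $z<\zeta$ has area at least $\pi\zeta$. Consequently,

$$\int z\,d\eta_e\ge\frac{\Phi(1/(18r))}{648\,r}\,\kappa .$$

The function $\Phi$ depends only on $r$, which completes the proof. ∎

### Proof of Theorem 3

*Upper bound.* Suppose first that $\Lambda$ has positive area. The function

$$h(y)=\sqrt{(x_0-y)(x_1-y)}$$

is positive and decreasing on $[y_0,y_1]$. Define

$$w_l(x,y)=\frac12\int_{x_0}^xR_l(x,y;x',y_0)\,dx'+h(y_1)R_l(x,y;x_1,y_1)-\int_y^{y_1}h'(y')R_l(x,y;x_1,y')\,dy' .\tag{11}$$

We check that $w_l$ solves (4), using Lemma 2. Applying $\delta\partial_x+\frac12$ to the first term produces the endpoint contribution $\frac12$, which $\partial_y$ annihilates. In the last term, the endpoint contribution is a multiple of $(\delta\partial_x+\frac12)R_l$ at $y'=y$, which is zero. All remaining terms satisfy (4) under the integral sign.

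For $l=0$, the first term of (11) equals $1-\sqrt{(x_0-y)/\delta}$. The other two sum to $h(y)R_0(x,y;x_1,y_1)=\sqrt{(x_0-y)/\delta}$. Thus $w_0=1$.

Every pair of points occurring in (11) is ordered coordinatewise. For such pairs, $R_l=R_0P_l(\cos\rho)$ with $R_0>0$ and $\rho\le\theta_*$. All weights in (11) are nonnegative. Hence there is a probability measure $K_{x,y}$ on $[0,\theta_*]$, independent of $l$, such that

$$w_l(x,y)=\int P_l(\cos\rho)\,dK_{x,y}(\rho).$$

Construct $\tilde f_\mu$ as follows. For mass of $\mu$ at $(x,y,v)$, draw $\rho$ from $K_{x,y}$ and spread that mass uniformly over the circle at angle $\rho$ about $v$. By construction,

$$W_\infty(f_\mu,\tilde f_\mu)\le\theta_* .$$

The mean of a degree-$l$ harmonic $Y$ over that circle is $P_l(\cos\rho)Y(v)$. Therefore

$$\int Y\,d\tilde f_\mu=\int w_l(x,y)Y(v)\,d\mu .$$

The function $w_lY$ solves (3). By Theorem 1 and Proposition 1, the right side is the same for equivalent voxels. Even harmonics span a dense subspace of $C(\mathbb P)$, so the signal determines $\tilde f_\mu$. The triangle inequality gives $\Omega\le2\theta_*$.

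If $\Lambda$ has zero area, first use Theorem 1 to isolate the WM signal. Then apply the preceding argument to

$$[x_0,x_1+\varepsilon]\times[y_0,y_1+\varepsilon]$$

and let $\varepsilon\to0$. This gives $\Omega=0$, and we may take $\tilde f_\mu=f_\mu$.

*Lower bound.* Assume $\theta_*>0$, and choose $e,e'$ with $0<d(e,e')<\theta_*$. Let $v_*$ be their midpoint. By Lemma 1, the point $(x_*,y_*,v_*)$ lies in both open sets $\mathcal D_e$ and $\mathcal D_{e'}$. The common part $\beta=\min(\eta_e,\eta_{e'})$ therefore has mass $|\beta|>0$.

The nonnegative measures

$$\mu=\alpha_e+\eta_{e'}-\beta,\qquad \mu'=\alpha_{e'}+\eta_e-\beta$$

have the same signal. The FODF $f_\mu$ has an atom of mass $1$ at $e$. The FODF $f_{\mu'}$ has total mass only $1-|\beta|$ away from $e'$. Every transport between them must therefore move positive mass from $e$ to $e'$. Hence $\Omega\ge d(e,e')$, and we let $d(e,e')$ increase to $\theta_*$. ∎

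### Proof of Proposition 2

By Theorem 1, it suffices to consider a signed WM measure with zero signal, consisting of measures $\mu_i$ on $\Lambda$ at finitely many distinct directions $v_i$. Fix $b>0$ and put

$$S_i(t)=\int e^{-b(y+\delta t^2)}\,d\mu_i .$$

If $c_{il}$ are the Legendre coefficients of $S_i$, then $\sum_ic_{il}P_l(v_i\cdot v_j)=0$ for all $j$ and $l$. The matrix $\big(P_l(v_i\cdot v_j)\big)$ tends to the identity as $l\to\infty$. Thus $c_{il}=0$ for large $l$, and the entire function $S_i$ is a polynomial.

Since $\delta\ge x_0-y_1>0$, this polynomial tends to zero as $t\to\infty$, so it vanishes. This holds for every $b>0$. Uniqueness of the Laplace transform in $(y,\delta)$ now gives $\mu_i=0$. ∎
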